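# Regularized Online DR-Submodular Optimization Along Ramps: The Exact Approximation Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online decisions are built up gradually and cannot be taken back. This paper studies regularized online DR-submodular optimization when the actions form a *ramp*: they start at zero and increase at a bounded rate, as Frank-Wolfe iterates do. Earlier analyses compare such a trajectory with a fixed action. We compare it with the best ramp, and determine all pairs of reward and regularizer ratios attainable with polynomially many queries. The optimal reward ratio exceeds $1-1/e$. It equals $\gamma\approx0.6648$, the root of an explicit transcendental equation. For concave regularizers the Pareto frontier runs from $(\gamma,\gamma)$ to $(1-1/e,1)$. For DR-submodular regularizers it runs from $(\gamma,1-e^{-\gamma})$ to $(1-1/e,1-1/e)$. One gradient method attains every point of both frontiers with sublinear regret, and every pair beyond them requires exponentially many queries.

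## 1 INTRODUCTION

Online optimization usually lets the decision maker choose a fresh action in every round. In many applications, however, today's action contains yesterday's. Consider an advertiser who signs long-term placements on several channels. Only a limited number can be added each day, and all placements signed so far keep producing clicks. The advertiser cares about the total number of clicks, and also about the fairness or reach of the campaign as a whole.

Zuo et al. [2023] model objectives of this kind as a sum of DR-submodular rewards plus a regularizer of the average action. For a DR-submodular regularizer, their algorithm plays the Frank-Wolfe trajectory $\mathbf x_{t+1}=\mathbf x_t+\mathbf v_t/T$, because such functions satisfy Jensen's inequality along increasing sequences. We call a trajectory of this form a ramp. Without resource constraints, they obtain the ratios $(1/e,1/e)$ for the reward and the regularizer against the best fixed action.

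This comparison mixes the difficulty of optimization with the cost of starting from zero. Even for a known linear reward, a ramp earns at most about half as much as the best fixed action. We therefore ask: *how well can a ramp compete with the best ramp?*

Offline, one can treat the increments as variables and apply standard methods. Up to arbitrarily small losses, this gives $(1-1/e,1)$ for concave regularizers [Mitra et al., 2021] and $(1-1/e,1-1/e)$ for DR-submodular ones [Bian et al., 2017]. Each pair turns out to be only one end of a curve. Our contributions are as follows.

- For concave regularizers, we characterize the attainable pairs by explicit convex programs. The optimal ratio for the whole objective is $\gamma\approx0.6648$. At the other end of the frontier, giving up a fraction $\varepsilon$ of the regularizer raises the reward ratio from $1-1/e$ by $\Theta(\sqrt\varepsilon)$.
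- For DR-submodular regularizers, we show that the frontier is the same curve after the substitution $\beta\mapsto1-e^{-\beta}$.
- We attain both frontiers with $O(T^{2/3})$ regret, and prove an exponential query lower bound everywhere beyond them.
- Without a regularizer, we show that the Frank-Wolfe ramp itself has the optimal ratio $\gamma$, with $O(\sqrt T)$ regret.

Complete proofs appear in the supplementary material after the references.

## 2 RELATED WORK

**Online submodular optimization in the i.i.d. model.** Sadeghi et al. [2021] prove $O(\sqrt T)$ regret at ratio $1/e$ for the Frank-Wolfe ramp. They also reach $1-1/e$ when actions may change freely. Zuo et al. [2023] add the regularizer and a budget. Both papers use a fixed action as the benchmark.

**Sequential and incremental maximization.** Asadpour et al. [2020] maximize a weighted sum of submodular functions over the prefixes of an ordering. Their ratio $1-1/e$ is optimal for arbitrary weights. Bienkowski et al. [2026] study the worst prefix, with no restriction on computation.

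The closest work is that of Rubinstein and Zhao [2022], who show that greedy is optimal under every distribution of a cardinality budget. They measure the expected ratio, whereas our unregularized objective is a ratio of expectations. They describe their value by a nonconvex program, solved in closed form for two budgets. Their result already points to greedy as the right method without a regularizer, and we borrow their idea of adding weighted disjoint copies of a hard function. To our knowledge, the value $\gamma$ and the regularized frontiers are new.

**Regularized optimization and non-oblivious methods.** Mitra et al. [2021] maximize the sum of a DR-submodular and a concave function. Our Lemma 1 extends the non-oblivious inequality of Zhang et al. [2022], which descends from Filmus and Ward [2014], from one comparator to a chain. Our hard function is a smooth version of the hidden-set constructions of Nemhauser and Wolsey [1978] and Vondrák [2013].

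## 3 PRELIMINARIES

Vectors are bold and are compared coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal P}$ for projection onto $\mathcal P$, and $x^+=\max\{x,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

A continuously differentiable $f$ on $[0,1]^n$ is monotone if $\nabla f\ge\mathbf 0$. It is DR-submodular if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. In that case, for $\mathbf v\ge\mathbf 0$, the gain $f(\mathbf x+\mathbf v)-f(\mathbf x)$ is nonincreasing in $\mathbf x$. If $f$ has both properties, then for all $\mathbf x,\mathbf y$,

$$f(\mathbf y)-f(\mathbf x)\le f(\mathbf x\vee\mathbf y)-f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf y\rangle, \tag{1}$$

where $\vee$ is the coordinatewise maximum.

## 4 PROBLEM FORMULATION

A **ramp** is a sequence $\mathbf x_1,\dots,\mathbf x_T$ with $T(\mathbf x_t-\mathbf x_{t-1})\in\mathcal P$ for all $t$, where $\mathbf x_0=\mathbf 0$. Its average is denoted by $\bar{\mathbf x}$. The learner must play a ramp, and may query $f_t$ after choosing $\mathbf x_t$.

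**Assumption 1.**

1. $\mathcal P\subseteq[0,1]^n$ is compact and convex, contains $\mathbf 0$, and satisfies $\|\mathbf v\|\le D$ for all $\mathbf v\in\mathcal P$.
2. The rewards $f_t$ are i.i.d. and $L$-smooth, with $\|\nabla f_t\|\le G$. Their mean $f$ is monotone DR-submodular, and $f(\mathbf 0)=0$.
3. The regularizer $r$ has (super)gradients of norm at most $G$. It is either nonnegative and concave, or monotone DR-submodular with $r(\mathbf 0)=0$.

Among our positive results, only Theorem 4 uses $L$. For $\alpha,\beta\ge0$, define the ramp regret

$$(\alpha,\beta)\text{-}\mathcal{RR}_T=\max_{\text{ramps }\mathbf y}\Big(\alpha\sum_{t=1}^Tf(\mathbf y_t)+\beta Tr(\bar{\mathbf y})\Big)-\mathbb E\Big(\sum_{t=1}^Tf_t(\mathbf x_t)+Tr(\bar{\mathbf x})\Big).$$

The pair $(\alpha,\beta)$ is **attainable** if, for some $c>0$, an algorithm has regret at most $\mathrm{poly}(n,G,L)\,T^{1-c}$ while making $\mathrm{poly}(n,T)$ value and gradient queries to the rewards and the regularizer.

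**Remark.** Zuo et al. [2023] also impose a budget $\sum_tc_t(\mathbf x_t)\le\rho T$. For convex costs $c_t:\mathcal P\to[0,1]$ vanishing at $\mathbf 0$, every ramp has $c_t(\mathbf x_t)\le t/T$. Our results therefore hold unchanged when $\rho\ge(T+1)/(2T)$. We do not treat smaller budgets.

## 5 MAIN RESULTS

Both frontiers come from a scheduling problem that involves none of $f$, $r$ and $\mathcal P$. An **$m$-schedule** is a nonnegative array $(X_{ij})$, with $0\le i\le m$ and $1\le j\le m$, that is nondecreasing in $i$ and satisfies $\sum_jX_{ij}=i$. Put

$$p_j=\frac1m\sum_{i=1}^m(1-e^{-X_{ij}}),\qquad q_j=\frac1m\sum_{i=1}^mX_{ij},\qquad \delta_j=1-\frac{j-1/2}{m}.$$

The schedule **supports** $(a,b)$ if $p_j\ge a\delta_j$ and $q_j\ge b\delta_j$ for all $j$. For $b\in[0,1]$, let $A_m(b)$ be the largest $a$ such that some $m$-schedule supports $(a,b)$, and define

$$A(b)=\inf_{m\ge1}A_m(b).$$

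Computing $A_m(b)$ is a convex program, and $X_{ij}=\mathbf 1[j\le i]$ shows that it is feasible.

To interpret the definition, cut the best ramp into $m$ pieces. Piece $j$ is in service for a fraction $\delta_j$ of the horizon. The learner finds a substitute for this piece and installs $X_{ij}$ copies by stage $i$. As we will see, $x$ copies recover a fraction $1-e^{-x}$ of the piece's marginal reward.

**Proposition 1.** *There is a unique $\gamma\in(0,1)$ satisfying*

$$(1-\gamma)\exp\Big(\frac{\pi-\arctan2\omega}{2\omega}\Big)=\sqrt\gamma,\qquad\omega=\sqrt{\frac1\gamma-\frac14}. \tag{2}$$

*Numerically, $\gamma\approx0.6648$. The function $A$ is concave and nonincreasing, and:*

1. *$A(b)=\gamma$ for $b\le\gamma$, and $A(b)<\gamma$ for $b>\gamma$.*
2. *$\big(\frac2e-\frac1{\sqrt e}\big)\sqrt{1-b}-O(1-b)\le A(b)-\big(1-\frac1e\big)\le\frac1e\sqrt{1-b}$.*
3. *$0\le A_m(b)-A(b)=O(m^{-1/2})$, uniformly in $b$.*

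### 5.1 CONCAVE REGULARIZER

A typical example is the max-min fairness term $r(\mathbf x)=\lambda\min_ix_i$. Along a ramp, it penalizes leaving any channel unserved until late in the campaign.

The learner searches for substitutes $V=(\mathbf v_1,\dots,\mathbf v_m)\in\mathcal P^m$. The next lemma turns this search into linear optimization.

**Lemma 1.** *Let $f$ be monotone DR-submodular with $f(\mathbf 0)=0$. Let $\mathbf v_j,\mathbf v_j^*\in\mathcal P$ and $X_j\ge0$ for $1\le j\le m$, with $\sum_jX_j\le m$. Put*

$$\Delta_j=f\Big(\frac1m\sum_{l\le j}\mathbf v_l^*\Big)-f\Big(\frac1m\sum_{l<j}\mathbf v_l^*\Big),\qquad\mathbf u(\theta)=\frac1m\sum_j(X_j-\theta)^+\mathbf v_j.$$

*Then*

$$\sum_j(1-e^{-X_j})\Delta_j-f(\mathbf u(0))\le\frac1m\sum_j\Big\langle\int_0^{X_j}e^{-\theta}\nabla f(\mathbf u(\theta))\,d\theta,\ \mathbf v_j^*-\mathbf v_j\Big\rangle.$$

Given a schedule and substitutes $V$, write

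$$\mathbf u_i(\theta)=\frac1m\sum_j(X_{ij}-\theta)^+\mathbf v_j,\qquad\boldsymbol\mu=\frac1m\sum_j\delta_j\mathbf v_j.$$

**Algorithm 1** Scheduled Non-oblivious Gradient Ascent

**Input:** $T$ and $b\in[0,1]$.

1. Set $N=\lceil T^{2/3}\rceil$, $m=\lceil T^{1/3}\rceil$, $\eta=D/(2G\sqrt N)$, and $\mathbf v_j=\mathbf 0$ for all $j$.
2. Compute an $m$-schedule supporting $(a,b)$ with $a\ge A_m(b)-1/m$.
3. For $t=1,\dots,N$:
   - Store the current substitutes as $V_t$. Play $\mathbf 0$ and observe $f_t$.
   - Independently draw $i$ uniformly from $\{1,\dots,m\}$ and $\theta$ from the exponential distribution of mean 1.
   - Let $\mathbf h$ be $b$ times a supergradient of $r$ at $\boldsymbol\mu$.
   - For all $j$, compute $\mathbf g_j=\mathbf 1[\theta<X_{ij}]\nabla f_t(\mathbf u_i(\theta))+\delta_j\mathbf h$.
   - For all $j$, update $\mathbf v_j\leftarrow\Pi_{\mathcal P}(\mathbf v_j+\eta\mathbf g_j)$.
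4. Draw $V$ uniformly from $V_1,\dots,V_N$. Let $\mathbf x(\cdot)$ be the piecewise linear path with $\mathbf x(i/m)=\mathbf u_i(0)$ for this $V$.
5. For $t>N$, play $\mathbf x((t-N)/T)$.

Each $m(\mathbf u_i(0)-\mathbf u_{i-1}(0))$ is a convex combination of the $\mathbf v_j$, so the algorithm plays a ramp. It uses $O(T)$ projections in total. It takes at most one gradient of each reward, always at a point of $\mathcal P$.

**Theorem 1.** *If $r$ is concave, then for every $b\in[0,1]$ Algorithm 1 satisfies*

$$(A(b),b)\text{-}\mathcal{RR}_T=O(GDT^{2/3}).$$

In particular, $b=\gamma$ gives ratio $\gamma$ for the entire objective. The proof has three steps. We linearize both parts of the objective, apply the regret bound of gradient ascent, and account for discretization and the initial wait.

### 5.2 DR-SUBMODULAR REGULARIZER

Now let $r$ be DR-submodular, as when it measures a campaign's influence on a social network. Lemma 1 then applies to $r$ as well, and only one line of the algorithm changes.

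**Theorem 2.** *If $r$ is monotone DR-submodular, run Algorithm 1 with $\mathbf h=\mathbf 1[\theta<b]\,\nabla r((b-\theta)^+\boldsymbol\mu)$. For every $b\in[0,1]$,*

$$(A(b),1-e^{-b})\text{-}\mathcal{RR}_T=O(GDT^{2/3}).$$

The choices $b=\gamma$ and $b=1$ give approximately $(0.6648,0.4856)$ and $(0.6321,0.6321)$.

### 5.3 OPTIMALITY

Let $\phi(b)=b$ for concave regularizers and $\phi(b)=1-e^{-b}$ for DR-submodular regularizers.

**Theorem 3.** *In either class, $(\alpha,\beta)$ is attainable if and only if $\alpha\le A(b)$ and $\beta\le\phi(b)$ for some $b\in[0,1]$.*

*For every other pair there are $c>0$ and an integer $m$ such that the following holds for infinitely many $n$. If $T\le e^{cn}$ is a multiple of $m$, every randomized algorithm making at most $e^{cn}$ queries has regret at least $cT$ on some instance with $f_t=f$ and $G,L=\mathrm{poly}(n)$.*

In the concave case, the hard regularizer is linear and can be given to the learner explicitly.

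### 5.4 THE FRANK-WOLFE RAMP

Finally, consider the algorithm of Sadeghi et al. [2021] and Zuo et al. [2023], run on the rewards alone. It sets $\mathbf x_1=\mathbf 0$ and $\mathbf d_1=\nabla f_1(\mathbf x_1)$, and uses

$$\mathbf d_t=\nabla f_t(\mathbf x_t)+\tfrac t{t+1}\big(\mathbf d_{t-1}-\nabla f_t(\mathbf x_{t-1})\big),\qquad\mathbf x_{t+1}=\mathbf x_t+\tfrac1T\arg\max_{\mathbf v\in\mathcal P}\langle\mathbf d_t,\mathbf v\rangle.$$

**Theorem 4.** *This algorithm satisfies*

$$\gamma\sum_{t=1}^T\max_{\mathbf y\in(t/T)\mathcal P}f(\mathbf y)-\mathbb E\sum_{t=1}^Tf(\mathbf x_t)=O\big(D(G+LD)\sqrt T\big).$$

The benchmark here dominates every ramp, and Theorem 3 shows that $\gamma$ cannot be improved. The proof also covers the classical greedy algorithm for normalized monotone submodular set functions. Over cardinalities $0,\dots,k$, the area under its linearly interpolated value curve is at least $\gamma$ times the area under the optimal curve.

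## 6 CONCLUSION

We determined the attainable ratios against the best ramp for concave and DR-submodular regularizers. The reward ratio can exceed $1-1/e$, but only at a cost in the regularizer ratio. The frontier is computable to any accuracy, although we have no closed form for $A$ on $(\gamma,1)$. We leave open whether the regret $T^{2/3}$ in Theorems 1 and 2 can be reduced.

## References

A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. Ranking an assortment of products via sequential submodular optimization. arXiv:2002.09458, 2020.

A. A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *AISTATS*, 2017.

M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. In *ESA*, 2026.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

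W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

S. Mitra, M. Feldman, and A. Karbasi. Submodular + concave. In *NeurIPS*, 2021.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. In *ITCS*, 2022.

O. Sadeghi, P. Raut, and M. Fazel. Improved regret bounds for online submodular maximization. arXiv:2106.07836, 2021.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

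P. Zuo, Y. Wang, and S. Tang. Regularized online DR-submodular optimization. In *UAI*, 2023.

# Supplementary Material

## A PROOF OF PROPOSITION 1

Schedules form a convex set, $p_j$ is concave in the schedule, and $q_j$ is linear. Hence each $A_m$ is concave and nonincreasing, and so is $A$.

**Continuous schedules.** A continuous schedule is a measurable $X:[0,1]^2\to\mathbb R_+$ such that $X(s,z)$ is nondecreasing in $s$ and $\int_0^1X(s,z)\,dz=s$. It supports $(a,b)$ if, for almost every $z$,

$$p(z):=\int_0^1(1-e^{-X(s,z)})\,ds\ge a(1-z),\qquad q(z):=\int_0^1X(s,z)\,ds\ge b(1-z).$$

In that case $A(b)\ge a$. Indeed, let $I_j=((j-1)/m,j/m]$. The array $X_{ij}=m\int_{I_j}X(i/m,z)\,dz$ is an $m$-schedule. Jensen's inequality and monotonicity in $s$ give $p_j\ge m\int_{I_j}p\ge a\delta_j$. Likewise, $q_j\ge b\delta_j$.

**The constant.** Equation (2) has a root in $(0,1)$, because its left side minus its right side tends to $1$ at $0$ and to $-1$ at $1$. Let $\gamma$ be any root. We will show $A(0)=\gamma$, which proves uniqueness. Define

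$$U=\frac{\pi-\arctan2\omega}{\omega},\qquad\tau(\xi)=\frac{1-\gamma}{\gamma\omega}e^{\xi/2}\sin\omega\xi,\qquad S(\xi)=\int_0^\xi\tau.$$

Then $\tau''-\tau'+\tau/\gamma=0$, with $\tau(0)=0$ and $\tau'(0)=1/\gamma-1$. Integrating gives

$$\gamma(1-\tau+\tau')=1-S. \tag{3}$$

The derivative $\tau'(\xi)$ has the sign of $\sin(\omega\xi+\arctan2\omega)$, so it is positive on $[0,U)$ and zero at $U$. Since $\sin\omega U=\omega\sqrt\gamma$, equation (2) says that $\tau(U)=1$. By (3), also $S(U)=1$. Thus $\tau$ and $S$ are increasing bijections from $[0,U]$ to $[0,1]$.

**Part 1, lower bound.** Define

$$X^\circ(S(\xi),\tau(\nu))=(\xi-\nu)^+,\qquad\xi,\nu\in[0,U].$$

This is a continuous schedule, because $\int_0^\xi(\xi-\nu)\tau'(\nu)\,d\nu=S(\xi)$. Denote its two integrals by $p^\circ,q^\circ$. Integration by parts and (3) give

$$\begin{aligned}p^\circ(\tau(\nu))&=\int_\nu^U(1-e^{\nu-\xi})S'(\xi)\,d\xi=\int_\nu^Ue^{\nu-\xi}(1-S(\xi))\,d\xi\\&=\gamma\Big[-e^{\nu-\xi}(1-\tau(\xi))\Big]_{\xi=\nu}^{U}=\gamma(1-\tau(\nu)).\end{aligned}$$

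Since $q^\circ\ge p^\circ$, the schedule supports $(\gamma,\gamma)$.

**Part 1, upper bound.** Define weights by $w(\tau(\nu))=e^{-\nu}$ and $\lambda(S(\xi))=e^{-\xi}$. The concave function

$$\psi_{s,z}(x)=w(z)(1-e^{-x})-\lambda(s)x$$

is maximized over $x\ge0$ at $X^\circ(s,z)\in[0,U]$. Its second derivative is at most $-e^{-2U-1}$ on $[0,U+1]$. With concavity, this gives a constant $c_0>0$ such that

$$\psi_{s,z}(X^\circ)-\psi_{s,z}(x)\ge c_0\min\{|x-X^\circ|,|x-X^\circ|^2\}\qquad(x\ge0). \tag{4}$$

For each $m$, take an $m$-schedule supporting $(A(b),b)$. Let $X^m$ equal $X_{ij}$ on $I_i\times I_j$. Then $\int X^m\,dz\le s+1/m$ and $\int(1-e^{-X^m})\,ds\ge A(b)(1-z)-O(1/m)$. Therefore

$$0\le\iint\big(\psi_{s,z}(X^\circ)-\psi_{s,z}(X^m)\big)\le(\gamma-A(b))\int_0^1w(z)(1-z)\,dz+O(1/m).$$

Letting $m\to\infty$ proves $A(b)\le\gamma$.

Suppose $A(b)=\gamma$. The last display and (4) imply $X^m\to X^\circ$ in $L^1$. Hence $q^\circ(z)\ge b(1-z)$ almost everywhere. As $z\to1$, we have $\sup_sX^\circ(s,z)\to0$, so $q^\circ(z)/p^\circ(z)\to1$. Since $p^\circ(z)=\gamma(1-z)$, this forces $b\le\gamma$.

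**Part 2, lower bound.** It suffices to treat $h=\sqrt{1-b}\le1/2$. Put $z_0=h/(1+h)$ and

$$X(s,z)=\tfrac{1-h^2}2\mathbf 1[s\ge h+(1-h)z]+\begin{cases}\frac{(1+h)^2}2\mathbf 1[s\ge(1+h)z],&z<z_0,\\[2pt]\frac{1-h^2}2\mathbf 1[s\ge(1+h)z-h],&z\ge z_0.\end{cases}$$

The $z$-integrals of the three terms grow at rates $(1+h)/2$ on $[h,1]$, $(1+h)/2$ on $[0,h]$, and $(1-h)/2$ on $[0,1]$, respectively. So $X$ is a continuous schedule.

For $z\ge z_0$, it equals $(1-h^2)/2$ for time $2h(1-z)$, and then $1-h^2$ for time $(1-h)(1-z)$. Thus $q(z)=b(1-z)$ and

$$p(z)=(1-z)\big[1-e^{-1}+(1-e^{-1/2})^2h+O(h^2)\big].$$

For $z<z_0$, it equals $(1+h)^2/2$ for time $h(1-2z)$, and then $1+h$ for time $(1-h)(1-z)$. The second period alone gives $q(z)\ge b(1-z)$. Since $z\le h$,

$$p(z)=(1-z)\big[1-e^{-1}+(2e^{-1}-e^{-1/2})h+O(h^2)\big].$$

The errors are uniform in $z$, and $0<2e^{-1}-e^{-1/2}<(1-e^{-1/2})^2$. The bound follows.

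**Part 2, upper bound.** Write $a=A(b)=1-1/e+\varepsilon$, and assume $\varepsilon>0$. By Jensen's inequality,

$$\gamma/2=\iint(1-e^{-X^\circ})\le\int_0^1(1-e^{-s})\,ds=1/e.$$

Hence $ea\le2$ and $e\varepsilon<1$.

A schedule supporting $(a,b)$ has $q_j\ge b\delta_j$. Jensen's inequality and the tangent bound $-\ln(1-y)\ge2-e+ey$ also give

$$q_j\ge-\ln(1-p_j)\ge2-e+ea\delta_j\ge\delta_j+e\varepsilon-(1-\delta_j).$$

Together these imply $q_j\ge b\delta_j+(e\varepsilon-(1-\delta_j))^+$. Average over $j$, use $\frac1m\sum_jq_j=\frac{m+1}{2m}$, and let $m\to\infty$. We obtain $1/2\ge b/2+(e\varepsilon)^2/2$, as required.

**Part 3.** Let $m\ge6$, and let $X$ support $(a,b)$ with $a=A_m(b)$. Note that $a\le1/\delta_1\le2$. Set $X_{m+1,j}=X_{mj}+1/m$. Define $X'$ by

$$X'\big(\tfrac i{m+1},z\big)=\tfrac m{m+1}X_{ij}\qquad(z\in I_j,\ 0\le i\le m+1),$$

with linear interpolation in $s$. This is a continuous schedule. On $I_j$, its two integrals are at least $(\frac m{m+1})^2p_j$ and $(\frac m{m+1})^2q_j$.

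The schedule $(s,z)\mapsto s$ has integrals $1/e$ and $1/2$, and $\delta_j\ge1-z-\frac1{2m}$ on $I_j$. Hence $(1-\frac3m)X'+\frac3ms$ supports $(ca,cb)$ with $c=1-5/m$. By concavity of $A$ and Part 2,

$$cA_m(b)\le A(cb)\le A(b)+A(c)-A(1)\le A(b)+\tfrac1e\sqrt{5/m}.\qquad\blacksquare$$

## B PROOF OF LEMMA 1

Let $J_\theta=\{j:X_j>\theta\}$. Outside finitely many points, $\mathbf u'(\theta)=-\frac1m\sum_{j\in J_\theta}\mathbf v_j$. Integrating the derivative of $-e^{-\theta}f(\mathbf u(\theta))$ gives

$$f(\mathbf u(0))=\int_0^\infty e^{-\theta}\Big[f(\mathbf u(\theta))+\frac1m\sum_{j\in J_\theta}\langle\nabla f(\mathbf u(\theta)),\mathbf v_j\rangle\Big]d\theta. \tag{5}$$

Starting from $\mathbf 0$, add the vectors $\mathbf v_j^*/m$ with $j\in J_\theta$ in increasing order of $j$. By diminishing returns, step $j$ gains at least $\Delta_j$. Combining this with (1),

$$\sum_{j\in J_\theta}\Delta_j\le f\Big(\frac1m\sum_{j\in J_\theta}\mathbf v_j^*\Big)\le f(\mathbf u(\theta))+\frac1m\sum_{j\in J_\theta}\langle\nabla f(\mathbf u(\theta)),\mathbf v_j^*\rangle.$$

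Integrate against $e^{-\theta}d\theta$ and subtract (5). $\blacksquare$

## C PROOF OF THEOREMS 1 AND 2

Fix a comparator ramp, and interpolate it linearly so that $\mathbf y(t/T)=\mathbf y_t$. Put

$$\mathbf v_j^*=m\big(\mathbf y(\tfrac jm)-\mathbf y(\tfrac{j-1}m)\big)\in\mathcal P,\qquad\boldsymbol\mu^*=\frac1m\sum_j\delta_j\mathbf v_j^*.$$

With $\Delta_j\ge0$ as in Lemma 1, and $\bar{\mathbf u}=\frac1m\sum_{i=1}^m\mathbf u_i(0)=\frac1m\sum_jq_j\mathbf v_j$, define

$$B=a\sum_j\delta_j\Delta_j+\phi(b)r(\boldsymbol\mu^*),\qquad W(V)=\frac1m\sum_{i=1}^mf(\mathbf u_i(0))+r(\bar{\mathbf u}).$$

**Step 1: linearization.** We claim that, for fixed $V$,

$$\phi(b)r(\boldsymbol\mu^*)-r(\bar{\mathbf u})\le\langle\mathbb E\mathbf h,\boldsymbol\mu^*-\boldsymbol\mu\rangle+\frac{GD}{2m}. \tag{6}$$

The coefficients $(q_j-b\delta_j)/m$ are nonnegative and sum to $\frac{1-b}2+\frac1{2m}$. Hence $\bar{\mathbf u}\ge b\boldsymbol\mu$. Also, $\bar{\mathbf u}$ is within $D/(2m)$ of $b\boldsymbol\mu+(1-b)\mathbf w$ for some $\mathbf w\in\mathcal P$.

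If $r$ is concave and nonnegative, it follows that $r(\bar{\mathbf u})\ge br(\boldsymbol\mu)-GD/(2m)$. The supergradient inequality then gives (6).

If $r$ is monotone DR-submodular, then $r(\bar{\mathbf u})\ge r(b\boldsymbol\mu)$. Now (6) follows from Lemma 1, applied to $r$ with one piece, multiplicity $b$, substitute $\boldsymbol\mu$ and comparator $\boldsymbol\mu^*$.

Next apply Lemma 1 to $f$ and each row of the schedule. Average over the rows, use $p_j\ge a\delta_j$, and add (6). Since $f_t$ is independent of $V_t$, this gives

$$B-W(V_t)\le\frac1m\sum_j\big\langle\mathbb E[\mathbf g_{t,j}\mid V_t],\mathbf v_j^*-\mathbf v_{t,j}\big\rangle+\frac{GD}{2m},$$

where the subscript $t$ denotes the round.

**Step 2: gradient ascent.** We have $\|\mathbf g_{t,j}\|\le2G$. For each $j$, the bound for projected gradient ascent [Zinkevich, 2003] is

$$\sum_{t=1}^N\langle\mathbf g_{t,j},\mathbf v_j^*-\mathbf v_{t,j}\rangle\le\frac{D^2}{2\eta}+2\eta G^2N=2GD\sqrt N.$$

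The randomly selected $V$ therefore satisfies $\mathbb EW(V)\ge B-2GD/\sqrt N-GD/(2m)$.

**Step 3: discretization and delay.** The paths $\mathbf x(\cdot)$ and $\mathbf y(\cdot)$ are $D$-Lipschitz. The quantities $\sum_j\delta_j\Delta_j$ and $\boldsymbol\mu^*$ are the trapezoidal sums for $\int_0^1f(\mathbf y(s))\,ds$ and $\int_0^1\mathbf y(s)\,ds$. Using $a\ge A(b)-1/m$, $m\le T$, and $0\le f\le GD$ on $\mathcal P$, we get

$$B\ge\frac{A(b)}T\sum_tf(\mathbf y_t)+\phi(b)r(\bar{\mathbf y})-O(GD/m).$$

Every played action is within $DN/T$ of $\mathbf x(t/T)$. Hence

$$\frac1T\sum_tf(\mathbf x_t)+r(\bar{\mathbf x})\ge W(V)-O\big(GD(1/m+N/T)\big).$$

Finally, $\mathbb Ef_t(\mathbf x_t)=\mathbb Ef(\mathbf x_t)$. The regret is thus $O\big(GD(T/\sqrt N+T/m+N)\big)=O(GDT^{2/3})$. $\blacksquare$

## D PROOF OF THEOREM 3

Sufficiency follows from Theorems 1 and 2, since $f,r\ge0$. Fix a pair $(\alpha,\beta)$ outside the stated region.

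**Step 1: separating weights.** For some $m$, no $m$-schedule satisfies both $p_j\ge\alpha\delta_j$ and $\phi(q_j/\delta_j)\ge\beta$ for all $j$. If $\beta\le\phi(1)$, this follows from $\alpha>A(\phi^{-1}(\beta))$. Otherwise, choose $m$ with $\phi(1+1/m)<\beta$ and use $\sum_jq_j=(1+1/m)\sum_j\delta_j$.

The vectors dominated by $(p_j,\phi(q_j/\delta_j))_{j\le m}$ for some schedule form a closed, convex, downward closed subset of $\mathbb R^{2m}$. Strict separation gives $\kappa>0$ and weights $w_j,\ell_j\ge0$ of total sum 1 such that every $m$-schedule satisfies

$$\sum_jw_jp_j+\sum_j\ell_j\phi(q_j/\delta_j)\le R:=\alpha\sum_jw_j\delta_j+\beta\sum_j\ell_j-\kappa. \tag{7}$$

Fix $\varepsilon\in(0,1/4)$ with $2\varepsilon(\alpha+\beta)\le\kappa/4$.

**Step 2: a function with a hidden set.** For $0<l<l'$, define $\chi_{l,l'}$ by $\chi_{l,l'}(0)=0$ and the following derivative: it equals 1 on $[0,l]$, falls linearly to 0 at $l'$, and then stays 0. Also define

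$$\zeta(\sigma)=\begin{cases}e^{-\sigma},&0\le\sigma\le\varepsilon,\\e^{-\varepsilon}(1+\varepsilon-\sigma),&\varepsilon\le\sigma\le1,\\\varepsilon e^{-\varepsilon}e^{-(\sigma-1)/\varepsilon},&\sigma\ge1.\end{cases}$$

The function $\zeta$ is positive, decreasing and convex, with a Lipschitz derivative.

Let $M=2+\ln(1/\varepsilon)$, let $K$ be a large integer, and put $k=K\lceil2M/\varepsilon\rceil$. Choose a $K$-element set $H\subseteq\{1,\dots,k\}$ uniformly at random. For $\mathbf x\in\mathbb R_+^k$, write

$$x_i'=\chi_{1,2}(Kx_i)/K\in[0,2/K],\qquad\sigma=\sum_{i\in H}x_i',\qquad\Sigma=\sum_{i=1}^kx_i'.$$

With $\chi=\chi_{1-2\varepsilon,1-\varepsilon}$, set

$$\Phi_H(\mathbf x)=\chi\big(1-e^{-(\Sigma-\sigma)}\zeta(\sigma)\big),\qquad\Phi_0(\mathbf x)=\chi(1-e^{-\Sigma}).$$

These functions have three properties.

(a) Both take values in $[0,1]$, vanish at $\mathbf 0$, and are monotone DR-submodular. Indeed, each partial derivative is a product of nonnegative nonincreasing functions of $\mathbf x$. For fixed $\varepsilon$, their gradient and smoothness bounds are polynomial in $k$.

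(b) We have $\Phi_0(\mathbf x)\le1-e^{-\|\mathbf x\|_1}$. For $y\in[0,1]$, we have $\Phi_H(y\mathbf 1_H/K)\ge y-2\varepsilon$, because $\sigma=\Sigma=y$ and $\zeta(y)\le1+\varepsilon-y$.

(c) For each fixed $\mathbf x$, the two functions agree in a neighborhood of $\mathbf x$ with probability at least $1-e^{-\varepsilon^2K/8}$.

To prove (c), first suppose $\Sigma>M$. Since $\sigma\le2$, both arguments of $\chi$ exceed $1-\varepsilon$, where $\chi$ is constant. If instead $\Sigma\le M$, then $\mathbb E\sigma\le\varepsilon/2$. Hoeffding's inequality for $K$ samples drawn without replacement from values in $[0,2/K]$ gives $\Pr(\sigma\ge\varepsilon)\le e^{-\varepsilon^2K/8}$ [Hoeffding, 1963]. The functions coincide wherever $\sigma<\varepsilon$.

**Step 3: the instance.** Let $n=mk$ and $\mathcal P=\{\mathbf x\ge\mathbf 0:\|\mathbf x\|_1\le1\}$. Split $\mathbf x$ into blocks $\mathbf x^1,\dots,\mathbf x^m\in\mathbb R^k_+$, and define

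$$f(\mathbf x)=\sum_jw_j\Phi_H(m\mathbf x^j),\qquad r(\mathbf x)=\sum_j\ell_j\Psi(m\mathbf x^j/\delta_j).$$

Here $\Psi$ is the sum of coordinates in the concave case, and $\Psi=\Phi_H$ in the DR-submodular case. The *reference instance* $(f^0,r^0)$ replaces $\Phi_H$ by $\Phi_0$. By (a), all these instances satisfy Assumption 1 with common bounds $G,L=\mathrm{poly}(n)$.

Consider the ramp that uses the direction $\mathbf 1_H/K$ in block $j$ during the $j$th of $m$ equal stages. The time average of $m\mathbf y_t^j$ is at least $\delta_j\mathbf 1_H/K$. By (b) and monotonicity,

$$\frac\alpha T\sum_tf(\mathbf y_t)+\beta r(\bar{\mathbf y})\ge R+\kappa-2\varepsilon(\alpha+\beta)\ge R+\frac{3\kappa}4. \tag{8}$$

For any ramp, the numbers $m\|\mathbf x^j_{iT/m}\|_1$ are nondecreasing in $i$, and their sum over $j$ grows by at most 1 per stage. Assigning the unused growth to the first column gives an $m$-schedule. It satisfies $m\|\mathbf x_t^j\|_1\le X_{ij}$ throughout stage $i$, and hence $m\|\bar{\mathbf x}^j\|_1\le q_j$. By (b) and (7),

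$$\frac1T\sum_tf^0(\mathbf x_t)+r^0(\bar{\mathbf x})\le R. \tag{9}$$

**Step 4: indistinguishability.** Fix the random bits of an algorithm making at most $Q$ queries, and run it on the reference instance. Its query points, its actions and their average do not depend on $H$. By (c) and a union bound, the two instances have the same values and gradients at all these points, except with probability

$$2m(Q+T+1)e^{-\varepsilon^2K/8}.$$

When they agree, the two runs coincide, and (9) bounds the objective divided by $T$. In every case that quantity is at most $2m^2$.

Since $K$ is a fixed fraction of $n$, we can choose $c\in(0,\kappa/2]$ so that the exceptional event contributes at most $\kappa/4$ whenever $Q,T\le e^{cn}$ and $n$ is large. Average over the random bits and compare with (8). Some $H$ then gives regret at least $\kappa T/2\ge cT$.

Taking $T$ to be a sufficiently large power of $n$ rules out attainability. $\blacksquare$

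## E PROOF OF THEOREM 4

We first recall the standard bound on the estimator. Let $\mathbf e_t=\mathbf d_t-\nabla f(\mathbf x_t)$ and $\mathbf n_t=\nabla f_t-\nabla f$. For $t\ge2$,

$$(t+1)\mathbf e_t=t\mathbf e_{t-1}+\mathbf n_t(\mathbf x_t)+t\big(\mathbf n_t(\mathbf x_t)-\mathbf n_t(\mathbf x_{t-1})\big).$$

Thus $(t+1)\mathbf e_t$ is a martingale. Since $\|\mathbf x_t-\mathbf x_{t-1}\|\le D/T$, its first term and its increments have norm at most $4(G+LD)$. Hence $\mathbb E\|\mathbf e_t\|\le4(G+LD)/\sqrt t$.

Let $g$ be the nondecreasing piecewise linear function with $g((t-1)/T)=f(\mathbf x_t)$ for $1\le t\le T+1$. For $(t-1)/T<s<t/T$, put $\epsilon(s)=2D\|\mathbf e_t\|+LD^2/T$. Smoothness and the choice of direction give

$$g'(s)\ge\max_{\mathbf v\in\mathcal P}\langle\nabla f(\mathbf x_t),\mathbf v\rangle-\epsilon(s).$$

Write $\mathrm{OPT}(z)=\max_{\mathbf y\in z\mathcal P}f(\mathbf y)$. By (1), for all $z\in[0,1]$ and all but finitely many $s$,

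$$\mathrm{OPT}(z)\le g(s)+z\big(g'(s)+\epsilon(s)\big). \tag{10}$$

Substitute $z=\tau(\xi)$ and $s=S(\xi)$, multiply by $\tau'(\xi)\ge0$, and integrate over $[0,U]$. Using integration by parts, $S'=\tau$ and (3), the terms involving $g$ become

$$\begin{aligned}\int_0^U\big(g(S)+\tau g'(S)\big)\tau'\,d\xi&=\int_0^Ug'(S)(1-\tau+\tau')\tau\,d\xi\\&=\frac1\gamma\int_0^1g'(s)(1-s)\,ds=\frac1\gamma\int_0^1g.\end{aligned}$$

Consequently,

$$\gamma\int_0^1\mathrm{OPT}\le\int_0^1g+\gamma\Big(\max_{[0,U]}\tau'\Big)\int_0^1\epsilon.$$

The last term has expectation $O(D(G+LD)/\sqrt T)$. Both $g$ and $\mathrm{OPT}$ are monotone with values in $[0,GD]$, so replacing their integrals by the sums in the theorem costs $O(GD/T)$. Multiplying by $T$ proves the claim.

For a normalized monotone submodular set function, the greedy values $g_i$ and the optimal values $\mathrm{OPT}_j$ at cardinalities $i$ and $j$ satisfy $\mathrm{OPT}_j\le g_i+j(g_{i+1}-g_i)$. Their linear interpolations, rescaled to $[0,1]$, therefore satisfy (10) with $\epsilon=0$. This proves the statement following Theorem 4. $\blacksquare$
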